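\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.2in]{geometry}
\newtheorem{thrm}{Theorem}
\newtheorem{lemma}[thrm]{Lemma}
\newtheorem{cor}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\e}{\mathrm{e}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\LL}{\mathsf{L}}
\DeclareMathOperator{\Ai}{Ai}

\title{On a lower bound for the Korteweg--de Vries equation with nonnegative Schwartz data, which turns its solutions into probability laws at positive times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $u(x,t)$ solve $u_t-6uu_x+u_{xxx}=0$ with a real Schwartz initial datum $u_0$, and let
\[F(2x,t)=\exp\Big[-\frac12\int_x^{\infty}(z-x)u(z,t)\,\d z\Big].\]
By results of Baik, Bothner \cite{BB} and Minakov \cite{M}, for one particular solution $F(\cdot,0)$ is the limiting distribution function of the largest real eigenvalue of a real Ginibre matrix, and its left tail is given by conserved quantities. We ask how far this extends to other data and other times.

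We prove the lower bound $\int_x^\infty u(z,t)\,\d z\ge0$ for all $u_0\ge0$, all $x$ and all $t\ge0$. Hence every nonzero $u_0\geq0$ gives a distribution function at every $t\ge0$, with a tail of the same form. Second, for data of any sign and $t>0$, we express $F$ as an exponential moment of the Airy line ensemble. This is the first step towards the bound, and it also gives a comparison principle: a larger datum has a smaller $F$. Third, examples show that the bound can fail for $t<0$, where it fails for the Ginibre solution itself, and that it is not enough to assume the bound at $t=0$.
\end{abstract}

\tableofcontents

\section{Introduction}

For a real Schwartz function $u_0$, consider the Korteweg--de Vries (KdV) equation
\[u_t-6uu_x+u_{xxx}=0,\qquad u(x,0)=u_0(x).\]
Define
\begin{equation}\label{F}
F(2x,t)=\exp\Big[-\frac12\int_x^\infty(z-x)u(z,t)\,\d z\Big],\qquad
v(x,t)=\int_x^\infty u(z,t)\,\d z=2\partial_x\ln F(2x,t),
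\end{equation}
and the conserved quantities
\[m=\int_\R u\,\d x,\qquad H=3\int_\R u^2\,\d x,\qquad K=\int_\R xu\,\d x+Ht.\]
By the \emph{Ginibre solution} we mean the solution with reflection coefficient $R(k)=-\e^{-k^2/4}$ and no bound states (see Section \ref{sKdV}).

\begin{thrm}[Baik, Bothner \cite{BB}; Minakov \cite{M}]\label{old}
For the Ginibre solution, $F(s,0)$ is the $n\to\infty$ limit of the probability that an $n\times n$ matrix with independent $N(0,1)$ entries has no real eigenvalue above $\sqrt n+s$. Moreover, $F(s,0)\sim\e^{ms/4-K/2}$ as $s\to-\infty$.
\end{thrm}

The exponent of this tail was found in \cite{PTZ} and the value of the constant in \cite{FTZ}; see \cite{BB2,FTZ2} for extensions. The interpretation through KdV is due to \cite{M}. There the time is an auxiliary variable, introduced in order to compute $K$, and $F$ is a probability only for one datum at one instant.

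Our goal is to see how much of this survives for other data and times. The function $F(\cdot,t)$ is nondecreasing exactly when $v(\cdot,t)\ge0$, so we need a pointwise lower bound. The difficulty is that KdV has no maximum principle and does not preserve the sign of $u$.

Let $\mathcal A_1(y)>\mathcal A_2(y)>\dots$ be the Airy line ensemble (see Section \ref{sAiry}), and put $\mathcal P_j(y)=\mathcal A_j(y)-y^2$. For $t>0$ denote
\begin{equation}\label{X}
X(x,t)=\alpha^2\sum_{j\ge1}\int_\R u_0\big(x-\alpha\mathcal P_j(y)\big)\,\d y,\qquad \alpha=(12t)^{1/3}.
\end{equation}

\begin{thrm}\label{main}
\begin{enumerate}[(a)]
\item For every real Schwartz $u_0$, $x\in\R$ and $t>0$, the expression \eqref{X} converges absolutely almost surely, and
\begin{equation}\label{FK}F(2x,t)=\E\,\e^{-X(x,t)}.\end{equation}

\item For fixed $x\in\R$ and $t\ge0$, the functional $u_0\mapsto\int_x^\infty(z-x)u(z,t)\,\d z$ on real Schwartz data is concave. It is also nondecreasing with respect to the pointwise order of the data.

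\item If the Schwartz datum satisfies $u_0\ge0$, then
\begin{equation}\label{LB}\int_x^\infty u(z,t)\,\d z\ge0\qquad\text{for all }x\in\R,\ t\ge0.\end{equation}
If also $u_0\not\equiv0$, then $F(\cdot,t)$ is a probability distribution function for every $t\ge0$.

\item For every $t>0$ there exist data in $C_c^\infty(\R)$ of each of the following kinds:
\begin{enumerate}[(i)]
\item $u_0\ge0$, but $v(\cdot,-t)$ takes negative values;
\item $u_0\ge0$, but $u(\cdot,t)$ takes negative values;
\item $F(\cdot,0)$ is a distribution function, but $F(\cdot,t)$ is not.
\end{enumerate}

\item For the Ginibre solution and every $t<0$, the function $v(\cdot,t)$ changes sign infinitely often. Hence $F(\cdot,t)$ is not a distribution function.
\end{enumerate}
\end{thrm}

Parts (a)--(c) are the main results. The examples (d), (e) are elementary. They show that in (c) one can neither reverse the time, nor remove the integral, nor replace the hypothesis by the conclusion at $t=0$.

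\begin{cor}\label{cor}
Let $u_0$ be real and Schwartz, and let $t>0$. Then $F(s,t)\sim\e^{ms/4-(K-Ht)/2}$ as $s\to-\infty$. Moreover, as $x\to-\infty$, the variable $X(x,t)+mx/2$ converges in distribution to a Gaussian with mean $K/2$ and variance $Ht$.
\end{cor}
\begin{proof}
As in \cite{M}, the conservation laws give
\begin{equation}\label{tail}\int_x^\infty(z-x)u(z,t)\,\d z=K-Ht-mx+o(1),\qquad x\to-\infty,\end{equation}
which is the first claim. For $\theta\in\R$, the datum $\theta u_0$ has the quantities $\theta m$, $\theta K$, $\theta^2H$. So \eqref{FK} and \eqref{tail} give $\E\,\e^{-\theta(X+mx/2)}\to\e^{-\theta K/2+\theta^2Ht/2}$.
\end{proof}

\begin{rem}
The closest earlier results concern hard walls. Put formally $u_0=+\infty$ for $x<0$ and $u_0=0$ for $x>0$. The right-hand side of \eqref{FK} becomes $\mathbb P[\max\mathcal P_1\le x/\alpha]$. By Johansson \cite{J} (see also \cite{CQR}), this is the GOE Tracy--Widom function at $x/(3t)^{1/3}$, and it corresponds to the Hastings--McLeod self-similar solution of KdV. Quastel and Remenik \cite{QR} showed that curved hard walls give solutions of the KP equation, again with formally infinite data.

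Cafasso, Claeys and Ruzza \cite{CCR} obtained unbounded KdV solutions, singular at $t=0$, from multiplicative statistics of $\{\mathcal A_j(0)\}$. Gaussian representations of soliton-type solutions appear in \cite{IT,TV}. To our knowledge, (a)--(c) have not been proved before for the Cauchy problem with general data.

For a hard wall, monotonicity in $x$ is automatic, because the events are nested. For a decaying $u_0$ it is not, since a shift moves curves out of the support as well as into it. This is why (c) needs a separate argument.
\end{rem}

\begin{rem}
The passage from a multiplicative functional to a path-integral determinant in Section \ref{sdisc} follows the ideas of \cite{PS,CQR}, and especially of Borodin, Corwin and Remenik \cite{BCR}. We then identify the resulting operator with the Marchenko operator of $u_0$. The proof of (c) combines Sturm's zero counting with a convexity theorem of Brascamp and Lieb \cite{BL}. The weighted sum of Dirichlet eigenvalues in Lemma \ref{part}, and its criticality at a nodal partition, appear in \cite{BKS}.
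\end{rem}

\begin{rem}
In \cite{M} it is conjectured that the Ginibre value of $K$ is related to an integral of the Hastings--McLeod solution. No formula for $K$ in terms of that solution alone can hold throughout the class in (c). Indeed, all nonzero $u_0\ge0$ have $R(0)=-1$, the value that selects this solution in the long-time asymptotics \cite{DVZ}, while translating $u_0$ by $b$ adds $bm$ to $K$. This does not decide the conjecture for the single Ginibre value.
\end{rem}

\begin{rem}
We do not assert that the Ginibre datum is nonnegative, and we make no claim about \eqref{LB} for that solution when $t>0$. We also do not know whether $u_0\le\tilde u_0$ implies $v\le\tilde v$ for $t>0$. Part (c) is the case where the smaller datum is zero, and (b) gives the integrated inequality.
\end{rem}

\section{Fredholm determinants, and proof of (a), (b)}

If $u$ solves KdV, then so does $\alpha^2u(\alpha x,\alpha^3t)$, and its function \eqref{F} is $F(2\alpha x,\alpha^3t)$. It is therefore enough to prove (a) at $t=1/12$, where $\alpha=1$. Fix $x$ and write
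\[V(r)=u_0(x-r),\qquad X=\sum_j\int_\R V(\mathcal P_j(y))\,\d y.\]

\subsection{The function $\Phi(y,a)$}

For $\eta>0$ let $\Sigma_\eta=\{k:\Im k>0,\ \Re k^2=-\eta^2\}$, oriented from left to right. On this hyperbola $\Im k\ge\eta$, and $\e^{ik^3}$ decays like $\e^{-c|k|^3}$. For real $y,a$ define
\begin{equation}\label{Phi}
\Phi(y,a)=\e^{\frac23y^3+ya}\Ai(a+y^2)=\frac1{2\pi}\int_{\Sigma_\eta}\e^{ik^3/3+ika-yk^2}\,\d k.
\end{equation}
The second equality follows by substituting $k=\xi-iy$.

\begin{lemma}
For all $\eta,a_0>0$,
\begin{equation}\label{Phibound}|\Phi(y,a)|\le C_{\eta,a_0}\e^{\eta^2y-\eta a},\qquad y\in\R,\ a\ge-a_0.\end{equation}
For all real $a,b,\sigma$,
\begin{equation}\label{conv}
\int_\R\Phi(y,a)\Phi(-y-\sigma,b)\,\d y=\frac1{2\pi}\int_{\Sigma_\eta}\e^{\frac23ik^3+ik(a+b)+\sigma k^2}\,\frac{i\,\d k}{2k}.
\end{equation}
\end{lemma}
\begin{proof}
The bound follows by taking absolute values in \eqref{Phi}. Next, parametrize $\Sigma_\eta$ by $k^2=-\eta^2+i\omega$, $\omega\in\R$. Then
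\[\e^{-\eta^2y}\Phi(y,a)=\frac1{2\pi}\int_\R\e^{-i\omega y}\Big[\frac{i}{2k}\e^{ik^3/3+ika}\Big]\d\omega .\]
The bracket is a Schwartz function of $\omega$, and \eqref{conv} is the convolution theorem.
\end{proof}

Put $G(w)=\int_w^\infty\Ai$. For $\sigma=0$ and $a=b$, the right-hand side of \eqref{conv} equals $\frac12G(2^{2/3}a)$. Integrating the diagonal of the correlation kernel \eqref{Kpar} over $y$, we obtain
\begin{equation}\label{mean}
\E\sum_j\int_\R f(\mathcal P_j(y))\,\d y=\int_\R f\varrho\,\d r,\qquad
\varrho(r)=\frac12\int_r^\infty G(2^{2/3}a)\,\d a\le C(1+|r|),
\end{equation}
for measurable $f\ge0$. Taking $f=|V|$ proves the absolute convergence in (a).

\subsection{Discretization in $y$}\label{sdisc}

\begin{lemma}\label{alg}
Let $Y\subset\R$ be finite, let $I$ be a compact interval, and let $g_y$, $y\in Y$, be bounded functions on $I$. Suppose that an operator on $L^2(Y\times I)$ has the blocks
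\[\KK_{y,y'}=A_yB_{y'}-\mathbf 1_{y<y'}P_{y,y'},\]
where $A_y,B_y$ are Hilbert--Schmidt and $P_{y,y'}$ are trace class. Then
\[
\det(1-g\KK)=\det\Big(1+\sum_{n\ge1}(-1)^n\sum_{y_1<\dots<y_n}B_{y_1}g_{y_1}P_{y_1,y_2}g_{y_2}\cdots P_{y_{n-1},y_n}g_{y_n}A_{y_n}\Big).
\]
\end{lemma}
\begin{proof}
Write $\KK=AB-P$. The operator $gP$ is nilpotent, so $\det(1+gP)=1$. Hence $\det(1-g\KK)=\det(1-B(1+gP)^{-1}gA)$. Now expand the inverse.
\end{proof}

Assume until Section \ref{sSchw} that $V\in C_c^\infty$, with support in $I$. For $0<\delta\le1\le L$ put
\begin{equation}\label{grid}
Y=\delta(\mathbb Z+\tfrac12)\cap[-L,L],\qquad X_{\delta,L}=\delta\sum_{y\in Y}\sum_jV(\mathcal P_j(y)).
\end{equation}
Let $B_y:L^2(I)\to L^2(0,\infty)$ have the kernel $B_y(\lambda,r)=\Phi(y,r+\lambda)$, and let $\mathsf S=-\partial_r^2+V$ on $L^2(\R)$.

\begin{lemma}\label{lim}
We have
\[\lim_{L\to\infty}\lim_{\delta\to0}\E\,\e^{-X_{\delta,L}}=\E\,\e^{-X}=\det(1+\mathsf M),\]
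where, with convergence in trace norm,
\begin{equation}\label{Mop}
\mathsf M=-\int_\R B_yVB_{-y}^*\,\d y+\iint_{y<y'}B_yV\e^{-(y'-y)\mathsf S}VB_{-y'}^*\,\d y\,\d y'.
\end{equation}
\end{lemma}
\begin{proof}
\textbf{The determinants.} Apply Lemma \ref{alg} to the kernel \eqref{Kpar}, with
\[A_y=B_{-y}^*,\qquad P_{y,y'}=\e^{(y'-y)\partial^2},\qquad g_y=1-\e^{-\delta V}.\]
This gives $\E\,\e^{-X_{\delta,L}}=\det(1+\mathsf M_{\delta,L})$, where $\mathsf M_{\delta,L}$ is the sum in that lemma.

The map $y\mapsto B_y$ is continuous in Hilbert--Schmidt norm, and \eqref{Phibound} gives $\|B_y\|_2\le C_\eta\e^{\eta^2y}$ for every $\eta>0$. Hence, for every $N$,
\begin{equation}\label{BB}\|B_y\|_2\|B_{-y'}\|_2\le C_N\e^{-N(|y|+|y'|)},\qquad y\le y'.\end{equation}
Indeed, if $y+y'\ge0$ then $y'\ge|y|$, and we take $\eta=1$ in the first factor and a large $\eta$ in the second. The other case is symmetric.

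The heat operators are contractions and $\|g_y\|_\infty\le C\delta$. So for $n\ge2$ the $n$-th term of $\mathsf M_{\delta,L}$ has trace norm at most
\[C^2\delta^2\sum_{y<y'}\|B_y\|_2\|B_{-y'}\|_2\frac{(C(y'-y))^{n-2}}{(n-2)!},\]
and the first has trace norm at most $C\delta\sum_y\|B_y\|_2\|B_{-y}\|_2$. By \eqref{BB}, these bounds are summable uniformly in $\delta$ and $L$.

Since $g_y/\delta\to V$ uniformly, each term converges, as a Riemann sum, to the corresponding ordered integral. The Dyson series for $\e^{-(y'-y)\mathsf S}$ sums these integrals to \eqref{Mop}. Thus $\mathsf M_{\delta,L}\to\mathsf M$ in trace norm. The same bounds applied to $2V$ give
\begin{equation}\label{UI}\sup_{\delta,L}\E\,\e^{-2X_{\delta,L}}<\infty.\end{equation}

\textbf{The expectations.} For each $j$, the Riemann sums in \eqref{grid} converge boundedly as $\delta\to0$, because $\mathcal P_j$ is continuous. By stationarity,
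\[\E\sum_{j>n}|V(\mathcal P_j(y))|\le\|V\|_\infty\,\E\,\#\{j>n:\mathcal A_j(0)\ge\min I\},\]
which tends to $0$ as $n\to\infty$, uniformly in $y$. Together with \eqref{mean}, this gives $X_{\delta,L}\to X$ in $L^1$ in the iterated limit. By \eqref{UI}, the variables $\e^{-X_{\delta,L}}$ are uniformly integrable, so their expectations converge.
\end{proof}

\subsection{Identification with the Marchenko operator}

Choose $\eta^2>\|V\|_\infty$. For $k\in\Sigma_\eta$ we have
\[\int_0^\infty\e^{\sigma k^2}\e^{-\sigma\mathsf S}\,\d\sigma=(\mathsf S-k^2)^{-1},\]
with absolute convergence uniform in $k$. In \eqref{Mop} put $y'=y+\sigma$, integrate over $y$ by \eqref{conv}, and then integrate over $\sigma$. The kernel of $\mathsf M$ becomes
\begin{equation}\label{Mker}
\mathsf M(\lambda,\lambda')=\frac1{2\pi}\int_{\Sigma_\eta}\e^{\frac23ik^3+ik(\lambda+\lambda')}\Big[\frac1{2ik}\int_\R\e^{ikr}V(r)\psi(r)\,\d r\Big]\d k,
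\end{equation}
where $\psi=\e^{ikr}-(\mathsf S-k^2)^{-1}(V\e^{ikr})$.

This function solves $-\psi''+V\psi=k^2\psi$, and $\psi-\e^{ikr}\in L^2$. Therefore
\[\psi(r)=\e^{ikr}+\frac1{2ik}\int_\R\e^{ik|r-r'|}V(r')\psi(r')\,\d r'.\]
To the right of $I$, it is a multiple of $\e^{ikr}$. To the left of $I$, it equals $\e^{ikr}$ plus $\e^{-ikr}$ times the bracket in \eqref{Mker}. In the variable $z=x-r$, this says that the bracket equals $R(k)\e^{2ikx}$, where $R$ is the reflection coefficient of $u_0$.

Comparing with \eqref{Rcont}, we find $\mathsf M(\lambda,\lambda')=\mathcal R(2x+\lambda+\lambda',\frac1{12})$. Lemma \ref{lim} and Dyson's formula \eqref{Dyson} now prove \eqref{FK} for $u_0\in C_c^\infty$.

\subsection{Schwartz data}\label{sSchw}

Multiply a Schwartz $u_0$ by smooth cutoffs to obtain $u_0^{(n)}\in C_c^\infty$ converging to $u_0$ in the Schwartz topology. By continuity of the flow, the corresponding functions $F^{(n)}$ converge pointwise to $F$. By \eqref{mean}, $X^{(n)}\to X$ in $L^1$. Moreover, $\E\,\e^{-2X^{(n)}}$ is bounded, by \eqref{FK} and continuity of the flow applied to the data $2u_0^{(n)}$. Uniform integrability proves (a).

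The variable $X$ is linear and nondecreasing in $u_0$. Hence $-2\ln\E\,\e^{-X}$ is nondecreasing, and it is concave by H\"older's inequality. This proves (b) for $t>0$. For $t=0$ it is evident.

\section{Analysis of nodal intervals, and proof of (c)}

Throughout this section $Y$ consists of points $y_1<\dots<y_n<0$ and their negatives. For $y\in Y$, let $D_y=D_{-y}$ be a smooth function with $0<D_y\le1$, equal to $1$ outside a compact interval $I$.

\begin{lemma}\label{shift}
The function $h\mapsto\E\prod_{y\in Y}\prod_jD_y(\mathcal A_j(y)+h)$ is nonincreasing.
\end{lemma}

This lemma implies (c). Indeed, let $0\le u_0\in C_c^\infty$ and $t=1/12$. Take $Y$ from \eqref{grid}, $D_y(a)=\e^{-\delta u_0(y^2-a)}$ and $h=-x$. The expectation in the lemma is then $\E\,\e^{-X_{\delta,L}}$. By Lemma \ref{lim} and (a), $F(2x,t)$ is nondecreasing in $x$.

Approximation as in Section \ref{sSchw}, with nonnegative cutoffs, and scaling extend this to all Schwartz $u_0\ge0$ and all $t>0$. This is \eqref{LB}, the case $t=0$ being evident. Finally, $F(+\infty,t)=1$, and $F(-\infty,t)=0$ by \eqref{tail} when $m>0$.

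To prove Lemma \ref{shift}, we replace the Airy operator by a harmonic oscillator. Increasing $h$ then amounts to adding particles one at a time.

\subsection{Reduction to Gram determinants}

For $\varepsilon\ge0$ let $\LL_\varepsilon=-\partial_a^2+a+\varepsilon a^2$. Define the blocks
\[
\KK^{\varepsilon,h}_{y,y'}=\vartheta_{y-y'}(\LL_\varepsilon),\qquad
\vartheta_s(E)=\begin{cases}\e^{sE}\mathbf 1_{E<h},&s\ge0,\\-\e^{sE}\mathbf 1_{E\ge h},&s<0.\end{cases}
\]
By \eqref{Kext}, $\KK^{0,h}$ is the correlation kernel of $\mathcal A+h$, up to the conjugating factor $\e^{h(y-y')}$. So the expectation in Lemma \ref{shift} equals $\det(1-g\KK^{0,h})$, where $g_y=1-D_y$.

\begin{lemma}\label{osc}
For every $h$, $\det(1-g\KK^{\varepsilon,h})\to\det(1-g\KK^{0,h})$ as $\varepsilon\downarrow0$.
\end{lemma}
\begin{proof}
Let $2\sigma$ be the smallest gap in $Y$, and put $T_\varepsilon=\e^{-\sigma\LL_\varepsilon}\mathbf 1_I$. For $s\in Y-Y$, the function $\tilde\vartheta_s(E)=\e^{2\sigma E}\vartheta_s(E)$ is bounded, and it is continuous except at $h$. We have
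\[\mathbf 1_I\vartheta_s(\LL_\varepsilon)\mathbf 1_I=T_\varepsilon^*\tilde\vartheta_s(\LL_\varepsilon)T_\varepsilon.\]
The operators $\LL_\varepsilon$ converge to $\LL_0$ on the common core $C_c^\infty$, hence in the strong resolvent sense. Since $\LL_0$ has no eigenvalues, $\tilde\vartheta_s(\LL_\varepsilon)\to\tilde\vartheta_s(\LL_0)$ strongly \cite[Section VIII.7]{RS}.

By the Feynman--Kac formula, the kernel of $\e^{-\sigma\LL_\varepsilon}$ increases to \eqref{heat}, which is square integrable on $\R\times I$. So $T_\varepsilon\to T_0$ in Hilbert--Schmidt norm. It follows that every block converges in trace norm on $L^2(I)$.
\end{proof}

Now fix $\varepsilon>0$ and write $\LL=\LL_\varepsilon$. Let $E_0<E_1<\dots$ be its eigenvalues and $\varphi_0,\varphi_1,\dots$ its real orthonormal eigenfunctions. Each $\varphi_N$ is a fixed Gaussian times a polynomial of degree $N$ with $N$ simple real zeros. On finite linear combinations of the $\varphi_j$ define
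\[\Gamma=\e^{y_n\LL}D_{y_n}\e^{-(y_n-y_{n-1})\LL}\cdots D_{y_2}\e^{-(y_2-y_1)\LL}D_{y_1}\e^{-y_1\LL}.\]

Let $\Pi=\mathbf 1_{\LL<h}$, and let $N$ be its rank. Apply Lemma \ref{alg} with $A_y=\e^{y\LL}\Pi$, $B_y=\Pi\e^{-y\LL}$ and $P_{y,y'}=\e^{-(y'-y)\LL}$. On the range of $\Pi$, the operator under the determinant is the expansion, in powers of $g=1-D$, of the ordered product
\[\Pi\e^{-y_1\LL}D_{y_1}\e^{-(y_2-y_1)\LL}\cdots D_{y_n}\e^{2y_n\LL}D_{-y_n}\cdots\e^{-(y_2-y_1)\LL}D_{-y_1}\e^{-y_1\LL}\Pi .\]
Since $D_y=D_{-y}$, this product is $(\Gamma\Pi)^*(\Gamma\Pi)$. Hence
\[\det(1-g\KK^{\varepsilon,h})=Z_N:=\det\big[\langle\Gamma\varphi_j,\Gamma\varphi_l\rangle\big]_{j,l=0}^{N-1},\qquad Z_0=1.\]

The rank $N$ is nondecreasing in $h$. By Lemma \ref{osc}, it remains to prove $Z_{N+1}\le Z_N$. The map $\Gamma$ is injective, and a ratio of consecutive Gram determinants is a squared distance:
\begin{equation}\label{gram}
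\frac{Z_{N+1}}{Z_N}=\min\big\{\|\Gamma p\|^2:\ p\in\varphi_N+\operatorname{span}(\varphi_0,\dots,\varphi_{N-1})\big\}.
\end{equation}
So we must find one such $p$ with $\|\Gamma p\|\le1$. For $N=0$ this follows from $\|\e^{-s\LL}\|=\e^{-sE_0}$, $s\ge0$. From now on $N\ge1$.

\subsection{Choice of the trial function}

Let $\zeta_1<\dots<\zeta_N$ be the zeros of $\varphi_N$. Here and below, any increasing $N$-tuple is completed by $-\infty$ at the index $0$ and by $+\infty$ at the index $N+1$. Put
\[w_j=\int_{\zeta_j}^{\zeta_{j+1}}\varphi_N^2>0,\qquad\sum_{j=0}^Nw_j=1.\]
Denote by $\mathcal E(a,b)$ the lowest Dirichlet eigenvalue of $\LL$ on $(a,b)$.

\begin{lemma}\label{part}
For all $z_1<\dots<z_N$ we have $\sum_{j=0}^Nw_j\,\mathcal E(z_j,z_{j+1})\ge E_N$.
\end{lemma}
\begin{proof}
For a convex potential, the lowest Dirichlet eigenvalue is convex under Minkowski combinations of convex domains \cite[Section 6]{BL}. Thus the sum is a convex function of $(z_1,\dots,z_N)$.

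At $z=\zeta$, the normalized ground state on the $j$-th interval is $|\varphi_N|/\sqrt{w_j}$, so the sum equals $E_N$. Hadamard's formula reads $\partial_a\mathcal E=\chi'(a)^2$, $\partial_b\mathcal E=-\chi'(b)^2$, where $\chi$ is the normalized ground state. Hence the derivative of the sum in $z_j$ at $\zeta$ is $-\varphi_N'(\zeta_j)^2+\varphi_N'(\zeta_j)^2=0$. A critical point of a convex function is a global minimum.
\end{proof}

For a real nonzero $p\in\operatorname{span}(\varphi_0,\dots,\varphi_N)$, define functions $f(y)$, $y\le0$, as follows:
\begin{itemize}
\item $f(y)=\e^{-y\LL}p$ for $y<y_1$;
\item at each $y_l$, the function is multiplied by $D_{y_l}$;
\item at all other $y$, it evolves by $\partial_yf=-\LL f$.
\end{itemize}
This is a piecewise smooth curve in the Schwartz space, and $f(0)=\Gamma p$.

Write $\mathcal Z(f)$ for the number of real zeros counted with multiplicity, and $\mathcal S(f)$ for the number of sign changes. By Mehler's formula, the kernel of $\e^{-s\LL}$, $s>0$, has the form $\gamma(a)\e^{cab}\gamma(b)$, with a Gaussian $\gamma$ and $c>0$. A Laplace transform has no more real zeros, counted with multiplicity, than its density has sign changes \cite[Part V, Chapter 1]{PSz}. Therefore $\mathcal Z(\e^{-s\LL}f)\le\mathcal S(f)$. Multiplication by $D_y$ changes neither count. Consequently
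\begin{equation}\label{zeros}\mathcal Z(f(0))\le\mathcal S(f(y))\le\mathcal Z(f(y))\le N,\qquad y<0.\end{equation}
If $p$ has no $\varphi_N$ component, the last bound improves to $N-1$.

\begin{lemma}\label{BU}
There is $p\in\varphi_N+\operatorname{span}(\varphi_0,\dots,\varphi_{N-1})$ such that $\Gamma p$ vanishes at $N$ points $z_1<\dots<z_N$, and
\begin{equation}\label{quant}\int_{z_j}^{z_{j+1}}(\Gamma p)^2=w_j\|\Gamma p\|^2,\qquad j=0,\dots,N.\end{equation}
\end{lemma}
\begin{proof}
Let $p$ range over the unit sphere $S^N$ of the real span of $\varphi_0,\dots,\varphi_N$. By \eqref{zeros}, $\Gamma p$ has finitely many zeros. So \eqref{quant} defines unique points $z_j(p)$, which are continuous and even in $p$. The map
\[p\mapsto\big((\Gamma p)(z_1(p)),\dots,(\Gamma p)(z_N(p))\big)\]
from $S^N$ to $\R^N$ is continuous and odd. By the Borsuk--Ulam theorem it vanishes at some $p$. Then $\Gamma p$ has $N$ zeros, so the $\varphi_N$ component of $p$ is nonzero. Divide $p$ by this component.
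\end{proof}

\subsection{A monotone quantity}

Take $p$ from Lemma \ref{BU}. Then all the inequalities in \eqref{zeros} are equalities. So for each $y\le0$, the function $f(y)$ has exactly $N$ zeros $z_1(y)<\dots<z_N(y)$, and they are simple. By the implicit function theorem they are continuous and piecewise smooth in $y$. Put
\[\mu_j(y)=\int_{z_j(y)}^{z_{j+1}(y)}f(y)^2\,\d a,\qquad
\Lambda(y)=2E_Ny+\sum_{j=0}^Nw_j\ln\frac{\mu_j(y)}{w_j}.\]

Between the points $y_l$, since $f$ vanishes at the ends of each interval,
\[\mu_j'=-2\int_{z_j}^{z_{j+1}}\big(f_a^2+(a+\varepsilon a^2)f^2\big)\,\d a\le-2\,\mathcal E(z_j,z_{j+1})\,\mu_j.\]
By Lemma \ref{part}, $\Lambda'\le0$. At a point $y_l$ the zeros do not move, and no $\mu_j$ increases, because $0<D_{y_l}\le1$. Thus $\Lambda$ is nonincreasing on $(-\infty,0]$.

As $y\to-\infty$, we have $\e^{E_Ny}f(y)\to\varphi_N$ within the span of $\varphi_0,\dots,\varphi_N$. Hence $z_j(y)\to\zeta_j$, $\e^{2E_Ny}\mu_j(y)\to w_j$, and $\Lambda(y)\to0$. At the other end, \eqref{quant} gives $\Lambda(0)=\ln\|\Gamma p\|^2$. Therefore $\|\Gamma p\|\le1$, and $Z_{N+1}\le Z_N$ by \eqref{gram}. Lemma \ref{shift} and part (c) are proved.

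\section{Small data and negative times, and proof of (d), (e)}

\subsection{Small data}

Fix $t>0$, put $\ell=(3t)^{1/3}$, and let $v_\theta$ correspond to the datum $\theta f$, where $f\in C_c^\infty$. By (a), the variable $X$ built from $f$ has all exponential moments, so $\theta^{-1}\ln\E\,\e^{-\theta X}\to-\E X$ as $\theta\downarrow0$. By \eqref{F} and \eqref{mean}, the integrals of $v_\theta(\cdot,t)/\theta$ over bounded intervals therefore converge to those of
\[v_{\rm lin}(x)=\int_\R f(z)\,G\Big(\frac{x-z}\ell\Big)\d z.\]
If $v_\theta/\theta$ is nonnegative, or at most $\int f$, or nonincreasing, along a sequence $\theta\downarrow0$, then $v_{\rm lin}$ has the same property. So it suffices to violate these properties for $v_{\rm lin}$.

(i) As $w\to+\infty$,
\[G(-w)=1-\pi^{-1/2}w^{-3/4}\big(\cos(\tfrac23w^{3/2}+\tfrac\pi4)+o(1)\big),\]
so $G>1$ on some interval. Take a nonzero $f\ge0$ supported where $G(-z/\ell)>1$. Then $v_{\rm lin}(0)>\int f$. For small $\theta$, it follows that
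\[\int_{-\infty}^xu(z,t)\,\d z=\theta\int_\R f-v_\theta(x,t)<0\]
for some $x$. The solution $(x,t)\mapsto u(-x,-t)$ is the required example.

(ii) Take a nonzero $f\ge0$ supported where $\Ai(-z/\ell)<0$. Then $v_{\rm lin}'(0)>0$. So for small $\theta$, the function $u=-\partial_xv_\theta$ is negative somewhere.

(iii) Let $W_1$ be the function $f$ from (ii). Let $W_2\ge0$ be smooth, equal to $1$ near $-\infty$ and to $0$ near $+\infty$. Put $W=W_1+cW_2$ with $c>0$, and take $f=-W'$. Then $v_\theta(\cdot,0)=\theta W\ge0$ and $m=\theta c>0$, so $F(\cdot,0)$ is a distribution function. But for small $c$,
\[v_{\rm lin}(0)=\ell^{-1}\int_\R W(z)\Ai(-z/\ell)\,\d z<0.\]
Part (d) is proved.

\subsection{The Ginibre solution}

Let $t<0$, and put $\beta=(24|t|)^{1/3}$, $y=1/(4\beta^2)$ and $\nu=1/(96|t|)$. Since $y>0$, the contour in \eqref{Phi} may be replaced by $\R$. The substitution $k=-\xi/\beta$ in \eqref{Rdef} gives
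\[\mathcal R(z,t)=-\beta^{-1}\Phi(y,-z/\beta)=-c\,\e^{-\nu z}\Ai(y^2-z/\beta),\qquad c>0.\]
In the norm $\sup_{z\ge x}\e^{\nu z}|\cdot|$, the integral operator in \eqref{GLM} has norm $\mathcal O(\e^{-2\nu x})$. Its Neumann series gives
\[v(x,t)=2\mathcal K(x,x)=2c\,\e^{-2\nu x}\Big(\Ai(y^2-2x/\beta)+\mathcal O(\e^{-2\nu x})\Big),\qquad x\to+\infty.\]
The Airy term oscillates with amplitude of order $x^{-1/4}$, and (e) follows.

\section{One-pager on the Marchenko operator}\label{sKdV}

We list the classical facts about KdV used above. A real Schwartz datum has a unique global Schwartz solution. For fixed $t$, the map $u_0\mapsto u(\cdot,t)$ is continuous in the Schwartz topology \cite{Ka}.

The reflection coefficient $R(k)$ is defined by the solution of $-\psi''+u_0\psi=k^2\psi$ that behaves like a multiple of $\e^{-ikz}$ at $-\infty$ and like $\e^{-ikz}+R(k)\e^{ikz}$ at $+\infty$. Let $-\kappa_j^2$ be the eigenvalues and $c_j$ the right norming constants. Put
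\begin{equation}\label{Rdef}
\mathcal R(z,t)=\frac1{2\pi}\int_\R R(k)\e^{ikz+8ik^3t}\,\d k+\sum_jc_j^2\e^{8\kappa_j^3t-\kappa_jz}.
\end{equation}
Then $v(x,t)=2\mathcal K(x,x)$, where $\mathcal K$ is the solution of the Marchenko equation
\begin{equation}\label{GLM}
\mathcal K(x,z)+\mathcal R(x+z,t)+\int_x^\infty\mathcal K(x,z')\mathcal R(z'+z,t)\,\d z'=0,\qquad z\ge x.
\end{equation}
Equivalently, one has Dyson's formula (see \cite{DT,Dy,GR})
\begin{equation}\label{Dyson}
F(2x,t)=\det\big(1+\mathcal R(2x+\lambda+\lambda',t)\big)_{L^2(0,\infty)}.
\end{equation}

If $u_0\in C_c^\infty$, then $R$ extends meromorphically to $\Im k>0$, with the same defining property. Its poles are simple and lie at $i\kappa_j$, with residues $ic_j^2$. For large $|k|$ one has $|R(k)|\le C\e^{C\Im k}$. For $t>0$ we may therefore lift the contour above the poles, as in \cite{GR}, and the residues cancel the sum in \eqref{Rdef}:
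\begin{equation}\label{Rcont}
\mathcal R(z,t)=\frac1{2\pi}\int_{\Sigma_\eta}R(k)\e^{ikz+8ik^3t}\,\d k,\qquad\eta^2>\|u_0\|_\infty.
\end{equation}

\section{One-pager on the Airy line ensemble}\label{sAiry}

The Airy line ensemble \cite{PS,J,CH} is a family of continuous random curves $\mathcal A_1>\mathcal A_2>\dots$ on $\R$, stationary in $y$. For each finite $Y\subset\R$, the points $(y,\mathcal A_j(y))$, $y\in Y$, form a determinantal process with kernel
\begin{equation}\label{Kext}
\KK(y,a;y',b)=\begin{cases}\displaystyle\int_0^\infty\e^{-\lambda(y-y')}\Ai(a+\lambda)\Ai(b+\lambda)\,\d\lambda,&y\ge y',\\[3mm]
\displaystyle-\int_{-\infty}^0\e^{-\lambda(y-y')}\Ai(a+\lambda)\Ai(b+\lambda)\,\d\lambda,&y<y'.\end{cases}
\end{equation}
In particular, the diagonal of $\KK$ is the density of points. For bounded functions $g_y$ supported in a compact interval $I$,
\[\E\prod_{y\in Y}\prod_j\big(1-g_y(\mathcal A_j(y))\big)=\det(1-g\KK)_{L^2(Y\times I)}.\]

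The functions $\Ai(\cdot+\lambda)$ give the spectral resolution of $\LL_0=-\partial_a^2+a$, with $E=-\lambda$. For $\sigma>0$, the kernel of $\e^{-\sigma\LL_0}$ is \cite{J}
\begin{equation}\label{heat}
\int_\R\e^{\sigma\lambda}\Ai(a+\lambda)\Ai(b+\lambda)\,\d\lambda=\frac1{\sqrt{4\pi\sigma}}\exp\Big[-\frac{(a-b)^2}{4\sigma}-\frac{\sigma(a+b)}2+\frac{\sigma^3}{12}\Big].
\end{equation}
Substitute $a=r+y^2$, $b=r'+y'^2$ in \eqref{Kext}, and multiply by the conjugating factor $\e^{\frac23(y'^3-y^3)+y'r'-yr}$. By \eqref{heat}, the curves $\mathcal P_j$ have the correlation kernel
\begin{equation}\label{Kpar}
\int_0^\infty\Phi(-y,r+\lambda)\Phi(y',r'+\lambda)\,\d\lambda-\mathbf 1_{y<y'}\frac{\e^{-(r-r')^2/(4(y'-y))}}{\sqrt{4\pi(y'-y)}}.
\end{equation}

\end{document}
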